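# The Price of an Unknown Window in Adaptive Recovery of Simple Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal is simple with window $T$ if an unknown filter of order $T$ and $\ell_2$-norm $O(T^{-1/2})$ reproduces it on $[-\lambda T,\lambda T]$ with error $O(T^{-1/2})$. For $\lambda=3$ and known $T$, Harchaoui, Juditsky, Nemirovski and Ostrovsky recover such a signal at the origin, in Gaussian noise, at the rate $T^{-1/2}$ up to a logarithm. We show that this guarantee cannot be extended to unknown $T$, and we find the rate that replaces it for every $\lambda>2$. If the amplitude is unrestricted, two sufficiently different candidate windows already rule out uniform consistency. If the amplitude is bounded, and the other class parameters are fixed and known, the best rate attainable for all windows at once is $T^{-9/26}$ for $\lambda=3$, up to a logarithm. In general the exponent is $\lfloor\lambda\rfloor/(2\lfloor\lambda\rfloor+2)$ for non-integer $\lambda$ and $\lambda^2/(2\lambda^2+2\lambda+2)$ for integer $\lambda$. The lower bounds apply to all estimators, and the upper bounds are attained by convex optimization.

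**Keywords:** Adaptive estimation, minimax lower bounds, window selection, linear oracles

## 1. Introduction

Suppose that a complex sequence $x$ is observed as

$$y_\tau=x_\tau+\sigma\zeta_\tau,\qquad \tau\in\mathbb Z, \tag{1}$$

where the real and imaginary parts of the $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables. The quantity to be estimated is $x_0$.

Juditsky and Nemirovski (2009) and Harchaoui et al. (2015) replace the usual smoothness assumptions on $x$ by the existence of a *linear oracle*. This is an unknown filter of order $T$, with small $\ell_2$-norm, that nearly reproduces $x$ on $[-3T,3T]$. Signals with such an oracle are called simple. Theorem 5 of the latter paper shows that, when $T$ is known, not knowing the filter costs only a logarithm in $T$.

The same paper selects $T$ from the data by the method of Lepskii (1991). The resulting guarantee, its Theorem 6, rests on a stronger hypothesis: there must be an oracle of *every* order up to $T$. Juditsky and Nemirovski (2010) also make an assumption at all scales. Later work sharpens the fixed-window bounds for signals in or near a low-dimensional shift-invariant subspace (Ostrovsky et al., 2016; Ostrovskii et al., 2018; Ostrovskii, 2026). For the choice of the window, Ostrovskii et al. (2018) refer back to Theorem 6.

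In the standard examples the stronger hypothesis is harmless, because a good polynomial or trigonometric approximation stays good on a shorter interval. The definition of a simple signal, however, involves only one window. This raises the following question.

> *How accurately can we estimate a signal that is known to be simple, when we are not told for which window?*

We show that the loss is a power of $T$, and we determine the power. Let the oracle be valid on $[-\lambda T,\lambda T]$, with $\lambda>2$. Suppose that the amplitude of $x$ is bounded and that all parameters other than $T$ are fixed and known. Up to logarithms, the best rate attainable for all windows at once is $T^{-\gamma/2}$, with the following exponents.

| $\lambda$ | $(2,3)$ | $3$ | $(3,4)$ | $4$ | $(4,5)$ | $\cdots$ |
|---|---|---|---|---|---|---|
| $\gamma/2$ | $1/3$ | $9/26$ | $3/8$ | $8/21$ | $2/5$ | $\cdots$ |

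No finite $\lambda$ restores the exponent $1/2$. The exponent jumps at each integer and takes a third, intermediate value there. The class in Theorem 5 of Harchaoui et al. lies exactly at one of these jumps. At high confidence levels, and in an explicit range of signal-to-noise ratios, our bounds also match in the filter norm, the amplitude and the noise level. Finally, we show that Theorem 6 cannot do without its other input, a known bound on the norm of the oracle.

Cai and Low (2005) showed that adaptation between non-nested classes can cost a power of the noise level, and related this cost to a between-class modulus of continuity. Our lower bound follows their principle; the work lies in constructing the extremal signals. Their upper bounds concern known convex classes, whereas a class of simple signals is a union over a continuum of unknown filters. We know of no earlier result on the cost of window adaptation for simple signals under a single-window hypothesis.

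## 2. Problem statement

**Filters.** We write $\mathbb C_n(\mathbb Z)$ for the sequences supported on $[-n,n]$. For a sequence $u$, put $u^{[n]}=u\,\mathbb 1_{[-n,n]}$ and $\|u\|_{n,2}=\|u^{[n]}\|_2$. Powers of a filter are convolution powers, and $1$ is the unit impulse. Intervals of time consist of integers.

**Fourier transform.** Let $\tilde u(\omega)=\sum_t u_te^{-\imath\omega t}$. Integrals and $L_p$-norms in $\omega$ refer to the uniform probability measure on the circle. Parseval's identity gives

$$\|u*v\|_2\le\|\tilde u\|_\infty\|v\|_2,\qquad \|u*v*z\|_\infty\le\|\tilde u\|_\infty\|v\|_2\|z\|_2 . \tag{2}$$

**Risk.** For $0<\alpha\le1/8$ and a set $\mathcal X$ of signals, let

$$\mathrm{Risk}_\alpha(\widehat x,\mathcal X)=\inf\Big\{r:\ \sup_{x\in\mathcal X}P_x(|\widehat x-x_0|>r)\le\alpha\Big\}.$$

Estimators may be randomized.

**Constants.** We fix a real $\lambda>2$ and put $K=\lfloor\lambda\rfloor$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $\lambda$.

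### 2.1. Bounded simple signals: definition

**Definition 1** *Let $\rho\ge1$, $\theta\ge0$, $B>0$, and let $T$ be a positive integer. The class $\mathcal B_T$ consists of the signals with $\|x\|_\infty\le B$ for which some $\phi\in\mathbb C_T(\mathbb Z)$ satisfies*

$$\|\phi\|_2\le\frac{\rho}{\sqrt{2T+1}},\qquad \max_{|\tau|\le\lambda T}|x_\tau-[\phi*x]_\tau|\le\frac{\sigma\theta\rho}{\sqrt{2T+1}}.$$

This is the class $\mathcal S^0_{\lfloor\lambda T\rfloor,T}(\theta,\rho)$ of Harchaoui et al. (2015), with an amplitude bound added. For $\lambda\ge3$ and known $T$, their Theorem 5 gives a risk of at most $C\rho^4(1+\theta)\sigma\sqrt{\ln(T/\alpha)/T}$, whatever the value of $B$.

Our results are expressed through

$$\chi=\begin{cases}0,&\lambda\notin\mathbb Z,\\ 1/K,&\lambda\in\mathbb Z,\end{cases}\qquad \gamma=\frac K{K+1+\chi},\qquad \Psi(\epsilon)=\rho B^{1-\gamma}\epsilon^\gamma .$$

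For $\lambda=3$ this reads $\Psi(\epsilon)=\rho B^{4/13}\epsilon^{9/13}$.

### 2.2. Recovery with an unknown window: limits of performance

Put $\kappa=\sqrt{\ln(1/\alpha)}$ and $\epsilon_T=\sigma\kappa/\sqrt T$.

**Theorem 2** *There are $c_0,C_0$ with the following property. If $C_0\rho^5\le S\le c_0T$ and $B\ge C_0\rho^{K+2}\epsilon_S$, then every estimator based on the whole sequence (1) satisfies*

$$\mathrm{Risk}_\alpha(\widehat x,\mathcal B_S\cup\mathcal B_T)\ \ge\ c\,\min\Big\{\sigma\kappa,\ \ \Psi(\epsilon_T)+\rho B^{\frac1{K+1}}\epsilon_S^{\frac K{K+1}}\Big\}.$$

*This holds for every $\theta\ge0$.*

**Remark.** Letting $B\to\infty$ shows that, without an amplitude bound, no estimator improves on $y_0$ by more than a constant factor on the union of the two classes. The proof uses only two signals. The bound therefore survives even if the two candidate filters are disclosed to the statistician.

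The theorem comes from simple signals that have a large value at the origin and little energy around it.

**Proposition 3** *There is $c_1$ with the following property. Let $1\le S\le c_1T$. Let $(R,\delta)=(S,0)$; for integer $\lambda$, the choice $(R,\delta)=(T,1/K)$ is also allowed. Whenever*

$$(\rho/\sqrt R)^{1/(1+\delta)}\le\eta\le c_1/\rho,$$

*there is $x\in\mathcal B_T$, reproduced by its oracle with zero error on $[-\lambda T,\lambda T]$, such that*

$$|x_0|\ge c\rho B\eta^K,\qquad \|x\|_{(\lambda+1)S,2}\le CB\eta^{K+1+\delta}\sqrt R .$$

To build $x$, we place a chirp outside $[-\lambda T,\lambda T]$, where the oracle imposes no constraint. The oracle produces successive echoes of this chirp, each weaker than the last by a factor $\eta$. Echo number $K+1$ arrives at the origin, compressed into a periodic train of spikes.

For integer $\lambda$ we add two more chirps, one just beyond each end of the interval. Their $K$-th echoes reach the two sides of the origin but not the origin itself. They cancel all the spikes except those near the centre. This cancellation is what changes the exponent from $3/8$ to $9/26$ when $\lambda=3$.

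## 3. Adaptive recovery procedure

We describe the construction informally before stating its guarantee. All proofs are in the Appendix.

**Idea.** We convert a long oracle into a short one, at the cost of a larger norm. If $\phi$ reproduces $x$ exactly on $[-\lambda T,\lambda T]$, then

$$x=\phi^{K+1}*x+\sum_{j=0}^K\phi^j*s,\qquad s=(1-\phi)*x,$$

and $s$ vanishes on that interval. We look for a filter $g$ of order $w\le T$ such that $1-g$ suppresses the frequencies where $|\tilde\phi|>\eta$. One filter $g$ can do this for two oracles at once, so it serves a pair of windows.

**Lemma 4** *Let $w\ge0$ be an integer, and let $f_1,\dots,f_m$ be filters, with $f_i$ supported on $\ell_i$ consecutive integers. By inverting one matrix of size at most $w+1$, one can compute $g\in\mathbb C_w(\mathbb Z)$ such that $h=1-g$ satisfies*

$$|\tilde h|\,|\tilde f_i|^j\le1\quad(1\le i\le m,\ 0\le j\le K),\qquad \|g\|_2^2\le\frac{K^2}{w+1}\sum_i(\ell_i+w)\|f_i\|_2^2 .$$

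Ostrovskii (2026) builds reproducing filters for shift-invariant subspaces from the Christoffel function. Lemma 4 uses a regularized form of that idea, related to the ridge leverage function of Avron et al. (2019).

**Sketch of analysis.** Applying the lemma to $\phi/\eta$ gives a stochastic error of order $\sigma\rho/(\eta\sqrt w)$. The term $\phi^{K+1}*x$ contributes a bias of order $\rho B\eta^K$.

If $\lambda$ is not an integer, we can take $w=\lfloor(\lambda-K)T\rfloor$, and $s$ contributes nothing. If $\lambda=K$, the support of $(1-g)*\phi^K$ extends beyond $[-KT,KT]$. Only the $w$ outermost coefficients of $\phi$ on each side enter this overhang. Suppressing their spectra as well reduces the extra bias to order $\rho B\eta^{K-1}(w/T)^{K/2}$, which suggests $w=\eta^{2/K}T$. In both cases, optimizing over $\eta$ gives $\Psi$.

### 3.1. Accuracy bounds

Let $N$ be the largest candidate window. Put $\mu=\lambda-K$ for non-integer $\lambda$ and $\mu=1$ otherwise, and define

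$$\nu=\sigma\big(\sqrt{\ln(N/\alpha)}+\theta\rho\big),\qquad \bar\epsilon_T=\nu/\sqrt T,$$

$$\eta_T=\min\big\{(\bar\epsilon_T/B)^{\frac1{K+1+\chi}},\ \rho^{-\frac1{1+\chi}}\big\},\qquad w_T=\lfloor\mu\,\eta_T^{2\chi}\,T\rfloor .$$

For $n\ge1$, let $\|u\|_n^\sharp$ be the maximum modulus of the Fourier transform of $u^{[n]}$ over the frequencies $2\pi j/(8n)$. By Bernstein's inequality, the maximum over the whole circle is at most $2\|u\|^\sharp_n$.

**Algorithm W.** The inputs are $\lambda,\rho,\theta,B,\sigma,\alpha,N$ and the observations with $|\tau|\le(\lambda+1)N$. The constants $C_1,C_2$ are fixed in Appendix A.4.

1. As in Harchaoui et al. (2015), draw an independent copy $\zeta'$ of $\zeta$ and form the independent samples $y'=y+\sigma\zeta'$ and $y''=y-\sigma\zeta'$.

2. For each $T\le N$, with $L=\lfloor\lambda T\rfloor$, find the pair $(\psi_T,e)\in\mathbb C_T(\mathbb Z)\times\mathbb C_L(\mathbb Z)$ of least Euclidean norm such that
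$$\begin{gathered}\|\psi_T\|_2\le\frac\rho{\sqrt{2T+1}},\qquad \max\{\|e\|^\sharp_L,\|e\|^\sharp_{L-T}\}\le C_1\nu\sqrt T,\\ \|y'-\psi_T*y'-e\|_{L,2}\le C_1\rho\nu .\end{gathered} \tag{3}$$
If (3) is infeasible, put $\psi_T=0$.

3. For each pair $S\le T\le N$, put $\eta=\eta_S$ and $w=w_S$. Apply Lemma 4 to the filters $\psi_R/\eta$, $R\in\{S,T\}$. For integer $\lambda$, include also the filters $\psi_R^\pm/\eta^{1+1/K}$, where $\psi_R^\pm$ is the restriction of $\psi_R$ to $\pm(R-w,R]$. With the resulting $g$, set $G_{S,T}=G_{T,S}=[g*y'']_0$.

4. Put $\Delta_T=C_2\max\{\Psi(\bar\epsilon_T),\rho^2\bar\epsilon_T\}$. Define $\bar x$ by
$$\Re\bar x=\max_{S\le N}\,\min_{T\le N}\,\{\Re G_{S,T}-\Delta_S+\Delta_T\},$$
and by the same formula for the imaginary part.

The computation consists of $N$ second-order cone programs and $O(N^2)$ matrix inversions, each of size $O(N)$. Step 4 is a version of the max–min rule of Juditsky and Nemirovski (2018). Estimators indexed by pairs also appear in Cai and Low (2005) and Goldenshluger and Lepski (2008).

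**Theorem 5** *For every $1\le T\le N$, the output of Algorithm W satisfies*

$$\mathrm{Risk}_\alpha(\bar x,\mathcal B_T)\le C\big[\Psi(\bar\epsilon_T)+\rho^2\bar\epsilon_T\big].$$

**Remark.** Suppose that $\alpha\le1/N$, $\theta\rho\le\kappa$ and $\Psi(\epsilon_T)\le\sigma\kappa$, and that the hypotheses of Theorem 2 hold with $S=\lfloor c_0T\rfloor$. Then $\bar\epsilon_T\le3\epsilon_T$ and $\rho^2\epsilon_T\le C\Psi(\epsilon_T)$. The two theorems then agree up to a factor depending only on $\lambda$. For fixed $\alpha$, a gap of order $(\ln N)^{\gamma/2}$ remains.

Taking $\alpha=1/N$ in both theorems gives the announced rates.

**Corollary 6** *Fix $\lambda>2$ and $\rho,\theta,B,\sigma$. There are $a,A>0$, depending only on these parameters, such that for $N\ge8$ and $A\ln N\le T\le N$,*

$$\mathrm{Risk}_{1/N}(\bar x,\mathcal B_T)\le A\Big(\frac{\ln N}T\Big)^{\gamma/2},\qquad \inf_{\widehat x}\mathrm{Risk}_{1/N}(\widehat x,\mathcal B_{\lfloor c_0T\rfloor}\cup\mathcal B_T)\ge a\Big(\frac{\ln N}T\Big)^{\gamma/2}.$$

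Thus one estimator attains this rate for all these windows, and no estimator improves its order at both $T$ and $\lfloor c_0T\rfloor$.

## 4. Harmonic oscillations and an unknown filter norm: discussion

Theorem 6 of Harchaoui et al. (2015) avoids Theorem 2 by assuming an oracle at every smaller order. Its algorithm also takes as input a bound $\varrho$ on the spectral $\ell_1$-norm of these oracles. That input is necessary too.

Let $\mathcal A(T_*,\varrho)$ consist of the signals with $\|x\|_\infty\le\sigma$ that have the following property: for every integer $1\le T\le T_*$, some $\phi\in\mathbb C_T(\mathbb Z)$ reproduces $x$ exactly on $[-T,T]$ and satisfies

$$\sum_{j=0}^{2T}\Big|\tilde\phi\Big(\frac{2\pi j}{2T+1}\Big)\Big|\le\varrho .$$

Such signals meet the hypothesis of that theorem. For known $\varrho$ and unknown $T_*\le N$, it gives a risk of order $\sigma\varrho^2\sqrt{\ln N/T_*}$.

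**Proposition 7** *For every integer $k\ge2$ and every estimator,*

$$\mathrm{Risk}_{1/8}\big(\widehat x,\ \mathcal A(\infty,2k)\cup\mathcal A(k-1,1)\big)\ge\sigma/4 .$$

*Consequently, for any $A,a,a'>0$ and all large $N$, no estimator has $\mathrm{Risk}_{1/8}$ at most $A\sigma(\varrho\ln N)^aT_*^{-a'}$ on $\mathcal A(T_*,\varrho)$ simultaneously for all $\varrho\ge1$ and $T_*\le N$.*

The example is a periodic train of spikes, which is a sum of $k$ harmonic oscillations, together with the same train with one spike missing. A long window indicates that the spike is present, and a short window indicates that it is absent. Only one observation distinguishes the two.

We have not treated $\lambda\le2$, and we do not claim that the dependence on large $\theta$ in Theorem 5 is optimal.

## Appendix A. Proofs

### A.1. Proof of Proposition 3

We first choose a small constant $c_2\le1/2$, and then take $c_1$ small in terms of $c_2$ and $\lambda$. By Bertrand's postulate there is a prime $k$ with

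$$c_2\rho^2\eta^{-2}\le k\le2c_2\rho^2\eta^{-2}.$$

Since $\eta\le c_1/\rho$, we have $K+1<k\le\eta^{-4}$.

**1°. Chirps.** Put $E(n)=\exp(2\pi\imath n/k)$. We use the classical flatness of the spectrum of a quadratic-phase sequence (see, e.g., Chu, 1972). On $k$-periodic sequences define

$$[Uv]_t=k^{-1/2}\sum_{\tau\bmod k}E(\tau^2)v_{t-\tau}.$$

A complete quadratic Gauss sum modulo $k$ has modulus $\sqrt k$. Completing the square shows that $U$ multiplies the $n$-th discrete Fourier coefficient by $\varepsilon E(-\bar4n^2)$. Here $|\varepsilon|=1$, and a bar denotes inversion modulo $k$.

Let $v^{(0)}=\mathbb 1_{k\mathbb Z}$ and $v^{(j)}=U^{-j}v^{(0)}$. Fourier inversion gives

$$v^{(j)}_t=\varepsilon_jk^{-1/2}E(-\bar jt^2),\qquad|\varepsilon_j|=1,\quad1\le j<k.$$

For an interval $I$ of length $qk$, define the filter $u^I_\tau=(q\sqrt k)^{-1}E(\tau^2)\mathbb 1_I(\tau)$. It has three properties.

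- (a) $\|u^I\|_2^2=k/|I|$, and $u^I*v=Uv$ for every $k$-periodic $v$.
- (b) $\|\tilde u^I\|_\infty\le C$.
- (c) $\|u^I*(v^{(j)}\mathbb 1_{I'})\|_\infty\le Ck^{-1/2}\ln k$ for every interval $I'$ and $2\le j<k$.

Property (a) is immediate.

For (b), van der Corput's second derivative test (Graham and Kolesnik, 1991, Theorem 2.2) bounds a sum of $e^{2\pi\imath F(\tau)}$ over $n$ consecutive integers by an absolute constant times $n\Lambda^{1/2}+\Lambda^{-1/2}$ when $F''\equiv\Lambda>0$. Apply it to each of the $q$ periods, with $n=k$ and $\Lambda=2/k$.

For (c), each entry has the modulus of $(qk)^{-1}\sum_\tau E((1-\bar j)\tau^2+n\tau)$ for some integer $n$, where $\tau$ runs over a subinterval of $I$. The leading coefficient is nonzero modulo $k$. Split the sum into at most $q$ blocks of length at most $k$. The indicator of a block expands in characters modulo $k$ with coefficients of total modulus at most $C\ln k$. Each block sum is therefore at most $C\sqrt k\ln k$.

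**2°. The signal.** Put

$$M=\Big\lfloor\frac{(K+1-\lambda)T}{16(K+1)}\Big\rfloor,\qquad D=T-8M .$$

Then $8(K+1)M\le T/2$ and $(K+1)D-2M>\lambda T$. For small $c_1$ we also have $M\ge cT$ and $(\lambda+1)S\le M$.

The lower bound on $\eta$ gives $k\le2c_2\eta^{2\delta}R$. For small $c_2$, this is at most $\eta^{2\delta}M/(K+1)$. Let $W$ be the largest multiple of $k$ not exceeding $M/(K+1)$. With $B_0=cB$ to be fixed below, define

$$\phi_\circ=\eta\,u^{(D-W,D]},\qquad s^\circ=B_0\sqrt k\,v^{(K+1)}\,\mathbb 1_{\{|t+(K+1)D|\le2M\}}.$$

If $\delta=0$, put $\phi_\pm=s^\pm=0$. If $\delta=1/K$, so that $\lambda=K$, let $w$ be the largest multiple of $k$ not exceeding $\eta^{2/K}M/(K+1)$, and put

$$\phi_\pm=\eta^{1+1/K}u^{\pm(T-w,T]},\qquad s^\pm=-B_0\sqrt k\,v^{(K)}\,\mathbb 1_{\mp(KT,KT+M]}.$$

Finally, let

$$\phi=\phi_\circ+\phi_++\phi_-,\qquad s=s^\circ+s^++s^-,\qquad x=\sum_{n\ge0}\phi^n*s .$$

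**3°. Membership in $\mathcal B_T$.** By (a), each of the three parts of $\phi$ has squared norm at most $2(K+1)\eta^2k/M\le Cc_2\rho^2/T$. Hence $\phi\in\mathbb C_T(\mathbb Z)$ and $\|\phi\|_2\le\rho/\sqrt{2T+1}$ for small $c_2$.

By (b), $\|\tilde\phi\|_\infty\le C\eta\le1/2$. The series defining $x$ thus converges in $\ell_2$, and $x-\phi*x=s$. This sequence vanishes on $[-\lambda T,\lambda T]$.

Since $\|s\|_2\le CB_0\sqrt T$, (2) gives, for $n\ge1$,

$$\|\phi^n*s\|_2\le CB_0(C\eta)^n\sqrt T,\qquad\|\phi^n*s\|_\infty\le C\rho B_0(C\eta)^{n-1}. \tag{4}$$

Use (c) for $n=1$ and (4) for $n\ge2$. This yields

$$\|x\|_\infty\le CB_0(1+\eta\ln k+\rho\eta)\le CB_0 .$$

We fix $B_0=cB$ so that the right side is at most $B$.

**4°. The main echo.** Put $J=[-M,M]$ and $a=B_0\sqrt k\,\eta^{K+1}$, so that $a\ge c\rho B\eta^K$. Because $(K+1)W\le M$, the values of $\phi_\circ^{K+1}*s^\circ$ on $J$ are unaffected by the cutoff in $s^\circ$. By (a),

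$$\phi_\circ^{K+1}*s^\circ=a\,\mathbb 1_{k\mathbb Z}\quad\text{on }J. \tag{5}$$

Suppose that $\delta=0$. The support of $\phi_\circ^n*s^\circ$ lies in $(n-K-1)D+[-2M-nW,2M]$. For $n\le K$ its right end is at most $-D+2M<-M$. For $n\ge K+2$ its left end is at least $D-W-3M>M$.

Hence $x=a\mathbb 1_{k\mathbb Z}$ on $J$. As $k\le S$, we obtain $x_0=a$ and

$$\|x\|_{(\lambda+1)S,2}\le Ca\sqrt{S/k}\le CB\eta^{K+1}\sqrt S.$$

This proves the case $\delta=0$.

**5°. Cancellation.** Let $\delta=1/K$. Expand the terms of $x$ with $n\le K+1$ into products $\phi_+^i*\phi_-^j*\phi_\circ^l$ applied to $s^\circ$ or $s^\pm$. Each product is supported within distance $3M$ of a point $mT-8Mm'$, where

$$(m,m')=\begin{cases}(i-j+l-K-1,\ \ l-K-1)&\text{for }s^\circ,\\ (i-j+l\mp K,\ \ l)&\text{for }s^\pm.\end{cases}$$

Since $8M|m'|\le T/2$, the support misses $J$ unless $m=m'=0$. As $i+j+l\le K+1$, only three products remain, each with coefficient one. Their sum is

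$$z=\phi_\circ^{K+1}*s^\circ+\phi_+^K*s^++\phi_-^K*s^- .$$

The filter $\phi_+^K$ is supported in $(KT-Kw,KT]$. Therefore $\phi_+^K*s^+$ vanishes for $t\ge0$, and by (a) it equals $-a\mathbb 1_{k\mathbb Z}$ on $[-M,-Kw]$. The mirror statements hold for $\phi_-^K*s^-$. Together with (5), this shows that $z_0=a$ and that $z_t=0$ for $Kw\le|t|\le M$.

On $|t|<Kw$, the first term of $z$ has norm at most $Ca\sqrt{w/k}$. On this interval each of the other two terms involves at most $Kw$ entries of $s^\pm$. By (b), its norm there is at most $(C\eta^{1+1/K})^KB_0\sqrt{Kw}$. Consequently,

$$\|z\|_{M,2}\le CB\eta^{K+1}\sqrt w\le CB\eta^{K+1+1/K}\sqrt T.$$

By (4), the sum of the terms with $n\ge K+2$ has $\ell_2$-norm at most $CB\eta^{K+2}\sqrt T$. Its uniform norm is at most $C\rho B\eta^{K+1}$, which is below $a/2$ for small $c_1$. Both claims follow. ∎

### A.2. Proofs of Theorem 2 and Proposition 7

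**1°. Two-point bound.** Any test between two distributions with Kullback–Leibler divergence $d$ has an error probability of at least $e^{-d}/4$ under one of them (Tsybakov, 2008, Theorem 2.2). In model (1), $d=\|x-x'\|_2^2/(2\sigma^2)$. Since $\alpha^{1/8}/4>\alpha$ for $\alpha\le1/8$, every estimator satisfies

$$\|x-x'\|_2\le\sigma\kappa/2\quad\Longrightarrow\quad\mathrm{Risk}_\alpha(\widehat x,\{x,x'\})\ge|x_0-x_0'|/2. \tag{6}$$

**2°. Theorem 2.** Take $c_0=c_1$ and a pair $(R,\delta)$ allowed in Proposition 3. Set

$$\eta=\max\big\{(\epsilon_R/B)^{\frac1{K+1+\delta}},\ (\rho/\sqrt R)^{\frac1{1+\delta}}\big\}.$$

For $C_0\ge1$, the two entries are at most $C_0^{-1/(K+2)}/\rho$ and $C_0^{-1/3}/\rho$, respectively. Proposition 3 therefore applies when $C_0$ is large.

Multiply the signal it provides by $c\,\epsilon_R/(B\eta^{K+1+\delta})\le1$. For small $c$, the result $x$ lies in $\mathcal B_T$ and satisfies $\|x\|_{(\lambda+1)S,2}\le\sigma\kappa/2$. Moreover,

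$$|x_0|\ge c\rho\,\epsilon_R\,\eta^{-1-\delta}=c\min\Big\{\rho B^{\frac{1+\delta}{K+1+\delta}}\epsilon_R^{\frac K{K+1+\delta}},\ \sigma\kappa\Big\}.$$

Let $x'$ be $x$ with its entries on $|t|\le(\lambda+1)S$ set to zero. Every filter of order at most $S$ reproduces $x'$ on $[-\lambda S,\lambda S]$, so $x'\in\mathcal B_S$. Now apply (6).

The choice $(S,0)$ gives the term involving $\epsilon_S$. For non-integer $\lambda$ this term dominates $\Psi(\epsilon_T)$. For integer $\lambda$, the choice $(T,1/K)$ gives the term $\Psi(\epsilon_T)$. ∎

**3°. Proposition 7.** Let $x=(\sigma/2)\mathbb 1_{k\mathbb Z}$. Given $T$, put $q=\lfloor T/k\rfloor+1$. Define $\phi_{jk}=(q-|j|)/q^2$ for $|j|<q$, with all other entries zero.

This filter has order at most $T$ and reproduces $x$. Its Fourier transform is nonnegative, so

$$\sum_{j=0}^{2T}\Big|\tilde\phi\Big(\frac{2\pi j}{2T+1}\Big)\Big|=(2T+1)\phi_0=\frac{2T+1}q\le2k.$$

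Thus $x\in\mathcal A(\infty,2k)$. Deleting the spike at the origin gives a signal $x'\in\mathcal A(k-1,1)$, with the zero filter as its oracle. The first claim follows from (6).

For the second claim we may assume $a\ge a'$. Take $k=\lceil N^{a'/(2a)}\rceil$. The proposed bound then tends to zero both for $(T_*,\varrho)=(N,2k)$ and for $(k-1,1)$, which contradicts the first claim. ∎

### A.3. Proof of Lemma 4

Put $n=\lfloor w/K\rfloor+1\ge(w+1)/K$ and $v(\omega)=n^{-1/2}(1,e^{\imath\omega},\dots,e^{\imath(n-1)\omega})^\top$. Define

$$A=\sum_i(\ell_i+w)\int|\tilde f_i|^2\,vv^*,\qquad Q(\omega)=v(\omega)^*(I+A)^{-1}v(\omega)\in(0,1].$$

For $z\in\mathbb C^n$, the trigonometric polynomial $\tilde f_i\cdot z^*v$ has at most $\ell_i+w$ nonzero coefficients. The Cauchy–Schwarz inequality therefore gives

$$|\tilde f_i(\omega)|^2\,|z^*v(\omega)|^2\le z^*Az\le z^*(I+A)z.$$

Taking $z=(I+A)^{-1}v(\omega)$ yields $|\tilde f_i|^2Q^2\le Q$. Hence $Q\le\min\{1,|\tilde f_i|^{-2}\}$.

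Define $h$ by $\tilde h=Q^K$. Its order is at most $K(n-1)\le w$, and the pointwise bounds follow. Since $\int vv^*=I/n$,

$$\|g\|_2^2=\int(1-Q^K)^2\le K\int(1-Q)=\frac Kn\operatorname{tr}\big(A(I+A)^{-1}\big)\le\frac Kn\operatorname{tr}A .$$

Finally, $\operatorname{tr}A=\sum_i(\ell_i+w)\|f_i\|_2^2$. ∎

### A.4. Proof of Theorem 5

Let $x\in\mathcal B_T$ have oracle $\phi$. Put $L=\lfloor\lambda T\rfloor$, $\psi=\psi_T$, $\xi=y'-x$ and $b=(x-\phi*x)^{[L]}$. Then $\|b\|_\infty\le\bar\epsilon_T$ and $\|b\|_2\le C\nu$.

**1°. Feasibility.** A union bound over the frequency grids shows that, with probability at least $1-\alpha/2$,

$$\|\xi\|^\sharp_n\le C\nu\sqrt T\qquad\text{for }n\in\{L-T,L,L+T\}.$$

We work on this event. By (2), $\|\varphi*\xi\|_{L,2}\le C\rho\nu$ for every $\varphi\in\mathbb C_T(\mathbb Z)$ of norm at most $\rho/\sqrt{2T+1}$.

On $[-L,L]$ we have $y'-\phi*y'-\xi=b-\phi*\xi$. The pair $(\phi,\xi^{[L]})$ is therefore feasible in (3) once $C_1$ is large enough. This fixes $C_1$.

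**2°. The residual of the fitted filter.** Write $r=(x-\psi*x)^{[L]}=p+f$, where

$$p=e-\xi^{[L]},\qquad f=(y'-\psi*y'-e+\psi*\xi)^{[L]},$$

and let $p'=p^{[L-T]}$. From (3) and 1°,

$$\|\tilde p\|_\infty+\|\tilde p'\|_\infty\le C\nu\sqrt T,\qquad\|f\|_2\le C\rho\nu .$$

Following Harchaoui et al. (2015), we commute the two filters. This gives

$$r=\phi*r+b-\psi*b\quad\text{on }[-(L-T),L-T]. \tag{7}$$

On that interval, $p'=\phi*p-f+b+\phi*f-\psi*b$. Take the inner product with $p'$ and use (2):

$$\begin{aligned}\|p'\|_2^2&\le\|p'\|_2\big(\|\phi\|_2\|\tilde p\|_\infty+\|f\|_2+\|b\|_2\big)+\|\tilde p'\|_\infty\big(\|\phi\|_2\|f\|_2+\|\psi\|_2\|b\|_2\big)\\&\le C\rho\nu\|p'\|_2+C\rho^2\nu^2 .\end{aligned}$$

Hence $\|p'\|_2\le C\rho\nu$, and so

$$\|r\|_{L-T,2}\le C\rho\nu. \tag{8}$$

**3°. The filter of a pair.** Fix any $T'\le N$, and put $S=\min\{T,T'\}$, $\eta=\eta_S$ and $w=w_S$. Let $g=1-h$ be the filter built for the pair $\{T,T'\}$.

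Since $w\le\eta^{2\chi}S\le S$, each of the at most six filters passed to Lemma 4 satisfies $(\ell_i+w)\|f_i\|_2^2\le2\rho^2/\eta^2$. Therefore

$$\|g\|_2\le\frac{C\rho}{\eta\sqrt{w+1}}\le\frac{C\rho}{\eta^{1+\chi}\sqrt S},\qquad\|h\|_1\le\frac{C\rho}\eta,\qquad|\tilde h||\tilde\psi|^j\le\eta^j\le1\quad(0\le j\le K). \tag{9}$$

For non-integer $\lambda$ we have $KT+w\le L$ and $K\ge2$. For integer $\lambda$ we have $(K-1)T+w\le L$ and $K\ge3$. In both cases $T+w\le L-T$.

Let $s=x-\psi*x-r$, which vanishes on $[-L,L]$. The bias of $G_{T,T'}$ is, up to sign,

$$[h*x]_0=[h*\psi^{K+1}*x]_0+\sum_{j=0}^K[h*\psi^j*r]_0+\sum_{j=0}^K[h*\psi^j*s]_0. \tag{10}$$

The filter $h*\psi^{K+1}$ has order at most $(K+2)T$ and norm at most $\eta^K\|\psi\|_2$. The first term of (10) is thus at most $C\rho B\eta^K$ in modulus.

**4°. The terms containing $r$.** For $2\le j\le K$, (2) and (9) give

$$|[h*\psi^j*r]_0|\le\|\psi\|_2^2\|\tilde p\|_\infty+\|\psi\|_2\|f\|_2\le C\rho^2\bar\epsilon_T.$$

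The filters $h*\psi$ and $h*\phi$ have order at most $L-T$ and norm at most $\rho/\sqrt T$. By (8),

$$|[h*\psi*r]_0|+|[h*\phi*r]_0|\le C\rho^2\bar\epsilon_T .$$

This covers $j=1$. For $j=0$, use (7):

$$|[h*r]_0|\le|[h*\phi*r]_0|+\|h\|_1\|b\|_\infty+\|\psi\|_2\|b\|_2\le C(\rho^2+\rho/\eta)\bar\epsilon_T.$$

**5°. The terms containing $s$.** The filter $h*\psi^j$ has order at most $jT+w$. These terms therefore vanish unless $\lambda=K=j$ and $w\ge1$. In that case, consider the contribution of the lags $\tau>KT$. The lags $\tau<-KT$ are treated in the same way.

Suppose that $\tau=\tau_0+\dots+\tau_K>KT$, with $\tau_0\le w$ and $\tau_1,\dots,\tau_K\le T$. Then each of $\tau_1,\dots,\tau_K$ exceeds $T-w$. At these lags, $h*\psi^K$ therefore coincides with $H=h*(\psi_T^+)^K$.

Lemma 4 and the inequality $w\le\eta^{2/K}T$ give

$$\|\tilde H\|_\infty\le\eta^{K+1},\qquad\sqrt w\,\|H\|_2\le\rho\sqrt{w/T}\;\eta^{(1+1/K)(K-1)}\le\rho\eta^K .$$

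Put $V=H\,\mathbb 1_{(KT,KT+w]}$. The contribution in question is $[V*x]_0-[V*\psi*x]_0$, and

$$|[V*x]_0|\le B\sqrt w\,\|H\|_2\le\rho B\eta^K,\qquad|[V*\psi*x]_0|\le C\rho B\,\|\tilde V\|_\infty .$$

The function $\tilde V$ is the convolution of $\tilde H$ with a modulated Dirichlet kernel of length $w$. That kernel is bounded by $\min\{w,\pi/|\omega|\}$ on $[-\pi,\pi]$, so its $L_{6/5}$-norm is at most $Cw^{1/6}$. By Hölder's inequality,

$$\|\tilde V\|_\infty\le Cw^{1/6}\|\tilde H\|_6\le C\|\tilde H\|_\infty^{2/3}\big(\sqrt w\|H\|_2\big)^{1/3}\le C\eta^K(\rho\eta^2)^{1/3}\le C\eta^K .$$

The last step uses $\eta\le\rho^{-1/(1+\chi)}\le\rho^{-1/2}$. The terms containing $s$ thus contribute at most $C\rho B\eta^K$.

**6°. The error of a pair.** Conditionally on $y'$, the variable $[g*(y''-x)]_0$ is a centred complex Gaussian with variance $4\sigma^2\|g\|_2^2$. Use (9) and a union bound over $T'\le N$. With probability at least $1-\alpha$ in total, we have, for all $T'$,

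$$|G_{T,T'}-x_0|\le C\big[\rho B\eta_S^K+\rho^2\bar\epsilon_S+\rho\,\bar\epsilon_S\,\eta_S^{-1-\chi}\big],\qquad S=\min\{T,T'\}.$$

By the definition of $\eta_S$, the third term in the bracket dominates the other two and equals $\max\{\Psi(\bar\epsilon_S),\rho^2\bar\epsilon_S\}$. We fix $C_2$ large enough that

$$|G_{T,T'}-x_0|\le\Delta_S\le\Delta_T+\Delta_{T'}\qquad\text{for all }T'\le N. \tag{11}$$

**7°. Aggregation.** In step 4 of the algorithm, take the outer index equal to the true window $T$. By (11), this gives $\Re\bar x\ge\Re x_0-2\Delta_T$. For any outer index, taking the inner index equal to $T$ gives $\Re\bar x\le\Re x_0+2\Delta_T$.

The same argument applies to the imaginary part. Hence $|\bar x-x_0|\le2\sqrt2\,\Delta_T$ with probability at least $1-\alpha$. ∎
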